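# How Much Noise Does the Private Generative Bootstrap Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Private Generative Bayesian Bootstrap of Sohn and Ročková learns a posterior sampler from noisy gradients in which blocks of records share a Dirichlet weight. Their privacy theorem gives a sufficient noise level at leading order, under conditions that tighten polynomially with the number $S$ of blocks. We determine how much noise is necessary. For a given partition, we prove matching finite-sample bounds and find the exact constant as $\delta\to0$ under weaker conditions than theirs. The block count matters only through $\min\{S,\log(N/\delta)\}$, where $N$ is the number of gradient queries. At $\delta=1/n$ and a fixed sampling rate, the unblocked bootstrap attains their noise rate once $N\gg\log^2 n$, whereas their theorem requires $N\gg n^2\log n$. We then show that the optimal given-partition constant can be beaten by leaving the random partition unpublished. With many blocks and the calibrated Dirichlet concentration, this halves the required noise variance, and no further reduction is possible.

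## 1 Introduction

Reporting uncertainty under differential privacy (DP) is expensive when every posterior draw consults the data. Sohn and Ročková (2026), henceforth SR, avoid this cost by privately training a generator that maps Bayesian bootstrap weights to posterior draws. To limit each individual's influence, they split the $n$ records into $S$ blocks that share weights. Fewer blocks give a cruder posterior, so it matters how much blocking privacy requires.

Suppose training makes $N$ queries with sampling rate $q$, gradient bound $C$ and noise scale $\sigma$. Write $s=n\sigma/C$ and $L=\log(1/\delta)$, and let $v$ be the second moment of a weight rescaled to have mean one. Theorem 2.1 of SR assumes
$$N\gg S^2L/v,\qquad \frac{qL}{(1-q)\epsilon}=O(1).\tag{1}$$
It concludes that $(\epsilon,\delta)$-DP holds at leading order if
$$s\gtrsim \frac{q\sqrt{NvL}}{\epsilon},\qquad s^2\ge \frac{2Nq^2v}{L},\qquad s\gg S.\tag{2}$$
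No converse is given.

Related work falls into three branches. The first bounds the privacy of unweighted noisy gradients through moments (Abadi et al., 2016; Birrell et al., 2024) or many-step approximations (Dong et al., 2022; Alghamdi et al., 2022; Räisä et al., 2024). The second computes privacy numerically from dominating pairs (Koskela et al., 2020; Zhu et al., 2022; Lebeda et al., 2024), including for hidden random multiplicities (Choquette-Choo et al., 2023; Wang et al., 2025). The third exploits secret, independent assignments of records to batches (Choquette-Choo et al., 2024; Dong et al., 2025; Feldman and Shenfeld, 2025).

The present problem differs in two ways. The weights have exponential tails and can be read off the generator. Also, equal block sizes make the assignments dependent, which can harm privacy (Chua et al., 2024).

We improve SR's theorem in three steps. First, Section 2 removes (1) and the condition $s\gg S$, and gives a finite-sample noise level with a matching lower bound. Second, Section 3 identifies the exact constant. It is set either by the accumulated variance or by a single extreme query. Third, Section 4 shows that a secret partition replaces $v$ by $1+O(1/S)$ without changing the algorithm. The Supplementary Material (SM) contains the proofs.

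## 2 Privacy of Noisy Training

### 2.1 The Mechanism

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P(\mathcal M(\mathbf x)\in\mathcal B)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf x')\in\mathcal B)+\delta$$
for all events $\mathcal B$ and all datasets $\mathbf x,\mathbf x'$ differing in one record.

Let $\pi:[n]\to[S]$ be a partition into equal blocks, with $2\le S\le n$. Training has $T$ iterations of $K$ queries each, so $N=TK$. Query $j$ independently draws $\mathbf u_j\sim\mathrm{Dirichlet}(\gamma\mathbf 1_S)$ and $B_{ji}\sim\mathrm{Bernoulli}(q)$, and returns
$$\mathcal Y_j=\frac Sn\sum_{i=1}^nB_{ji}\,u_{j,\pi(i)}\nabla l\big(G_\phi(\mathbf u_j),x_i\big)+\mathrm N(0,\sigma^2\mathbf I).$$
After each iteration, $\phi$ takes a descent step along the average of $\nabla_\phi G_\phi(\mathbf u_j)^\top\mathcal Y_j$. The final generator is released. The ordinary Bayesian bootstrap has $S=n$ and $\gamma=1$.

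Throughout, $q\in(0,1]$ and $\gamma$ lies in a fixed interval $[\underline\gamma,\overline\gamma]\subset(0,\infty)$, on which constants may depend. The rescaled weight $W=Su_1$ has
$$\mathbb EW=1,\qquad v:=\mathbb EW^2=1+\frac{S-1}{S\gamma+1}.$$
SR's constant $\kappa_{S,\gamma}$ equals $v/S^2$.

**Definition 2.1.** The optimal noise $s^\star$ is the infimum of those $s=n\sigma/C$ for which the final generator is $(\epsilon,\delta)$-DP for every given partition, every generator differentiable in $\phi$, and every loss with $\|\nabla l\|\le C$.

### 2.2 Necessary and Sufficient Noise

Put
$$H=\log\frac N\delta,\qquad M=\min\{S,H\},\qquad \Lambda=\log\Big(1+\frac\epsilon q\Big),$$
$$V=N+M\min\{NM,L\},\qquad \rho=\frac{Nq^2(L+\epsilon)}{\epsilon^2},\qquad D=\max\{0,\log(1/\rho)\},$$
and define
$$s_1=\frac{q\sqrt{(L+\epsilon)V}}{\epsilon},\qquad s_2=\frac{M}{\sqrt{M+D}},\qquad s_3=\frac{M\sqrt H}{\Lambda}.$$

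**Theorem 2.1.**

(i) *For all $\epsilon>0$, $\delta\le1/e$ and all $n,S,N,q$, we have $s^\star\lesssim s_1+s_2+s_3$.*

(ii) *For each $\bar\epsilon>0$ there is $\delta_0>0$ such that, if $\delta\le\delta_0$, $\delta^{1/4}\le\epsilon\le\bar\epsilon$ and $q\ge\max\{\delta,1/N\}$, then*
$$s^\star\asymp s_1+s_2+s_3.$$
*The constants in (ii) may also depend on $\bar\epsilon$.*

The term $s_1$ controls the part of the privacy loss that is linear in the weights. The term $s_2$ keeps large weights from inflating its variance, and $s_3$ guards against one extreme query. For $\delta\le1/n$, the condition on $q$ holds whenever, in expectation, each batch contains a record and each record is used.

**Remark 2.1.** Once $S\ge H$, additional blocks cost at most a constant factor. For fixed $\epsilon$, $\delta=1/n$ and $N$ at most polynomial in $n$, every $S\le n$ satisfies
$$s^\star\lesssim q\sqrt{N\log n}+\log^{3/2}n.$$
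At $S=n$, condition (2) asks for $s\gg n$. Even SR's numerical accountant needs $s\gtrsim\sqrt n$ (SM S1).

The analysis starts from the exact privacy curve. Let $B\sim\mathrm{Bernoulli}(q)$, $Z\sim\mathrm N(0,1)$ and $W$ be independent, and put
$$a=W/s,\qquad Y=aB+Z,\qquad \ell=\log\frac{1-q+qe^{aY-a^2/2}}{1-q+qe^{-aY-a^2/2}}.$$

**Proposition 2.1.** *Let $\ell_1,\dots,\ell_N$ be independent copies of $\ell$. The smallest $\delta$ valid over the class in Definition 2.1 is*
$$\delta_s=\mathbb E\Big(1-e^{\epsilon-\sum_j\ell_j}\Big)_+.$$
*This guarantee covers the whole training transcript. It is approached by the final iterate alone, for the Huber location loss and networks with one hidden layer.*

The upper bound is a weighted version of the known replace-one dominating pair (Lebeda et al., 2024, Proposition 13). The converse stores the transcript in the last iterate, an idea that Annamalai (2024) implemented through the loss.

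## 3 The Exact Constant

In this section and the next, $\epsilon$ is fixed and $\delta\to0$. The other parameters vary freely subject to $q\ge\max\{\delta,1/N\}$. Define
$$s_{\rm bulk}=\inf\Big\{s>0:\ \mathbb E\sinh\Big(\min\Big\{\frac{W^2}{s^2},\frac{2\Lambda}3\Big\}\Big)\le\frac{\epsilon^2}{8Nq^2L}\Big\}.$$
With $b(x)=S\big(1-e^{-x/((S-1)\gamma)}\big)$ and $H_q=\log(Nq/\delta)$, define also
$$J(h,y)=\max_{0\le x\le h}b(x)\,\frac{\sqrt{h-x}+\sqrt{h-x+y}}{\sqrt2\,y},\qquad s_{\rm jump}=J(H_q,\Lambda).$$

**Theorem 3.1.** *Suppose that $N\gg ML$ or that $q^2\Lambda^2L\ll M$. Then*
$$s^\star=(1+o(1))\max\{s_{\rm bulk},s_{\rm jump}\}.$$

Either assumption in (1) implies one of these alternatives, and only one alternative is needed. When $S\ge L$, the second holds for every sequence $q\to0$. The competition between many small terms and one large term is the privacy counterpart of the large-deviation principle of Nagaev (1969).

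To compare with SR, let
$$s_\circ=\frac{2q\sqrt{2NL}}{\epsilon}.$$
The leading-order calibration in their proof is asymptotic to $\sqrt v\,s_\circ$.

**Corollary 3.1.** *We have $s^\star\sim\sqrt v\,s_\circ$ whenever*
$$N\gg ML\qquad\text{and}\qquad s_\circ\gg\sqrt M+s_3.\tag{3}$$

For fixed $q$, condition (3) holds for all $S$ once $N\gg L^2$. The next result shows that this order cannot be reduced.

**Proposition 3.1.** *If $q=1$, $S\gg L$ and $N=O(L^2)$, then*
$$s^\star\sim\frac{2\sqrt{2L}}\epsilon\max_{0\le x\le1}\sqrt{(1-x)\big(Nv+x^2L^2/\gamma^2\big)}.$$
*In particular, the full-batch ordinary Bayesian bootstrap has $s^\star\sim\sqrt v\,s_\circ$ if and only if $\liminf N/L^2\ge1/8$.*

## 4 Privacy Gain from Secret Blocking

SR draw $\pi$ uniformly at random but analyze privacy conditionally on it. By Corollary 3.1, no conditional analysis can improve their constant in regime (3). Posterior sampling, however, never uses $\pi$. Define $s^\star_{\rm sec}$ as in Definition 2.1, with $\pi$ drawn once, uniformly and independently, and never published.

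**Theorem 4.1.** *Under (3),*
$$(1-o(1))\,s_\circ\le s^\star_{\rm sec}\le(1+o(1))\sqrt{\tilde v}\,s_\circ,\qquad \tilde v=1+\frac{\min\{S-1,\ \sinh^2(\epsilon/\sqrt{2\gamma})\}}{S\gamma+1}.$$
*If also $S\to\infty$, at any rate, then $s^\star_{\rm sec}\sim s_\circ\sim s^\star/\sqrt v$.*

The transcript barely distinguishes partitions that differ by a swap of two records. The adversary therefore remains uncertain about the target's block and must average the weights over blocks. This swap idea goes back to amplification by shuffling (Erlingsson et al., 2019). Here we use it to obtain an exact constant when one partition is reused by all adaptive queries.

**Remark 4.1.** SR recommend $\gamma^\star=\{S(n+1)-2n\}/\{S(n-1)\}$, for which $v=2n/(n+1)$ regardless of $S$. With many blocks, secrecy therefore halves the noise variance. Already at $S=20$ and $\epsilon=1$, we have $\tilde v\approx1.035$ against $v\approx2$.

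## 5 Discussion

Blocking reduces the order of the required noise only when there are fewer than $\log(N/\delta)$ blocks. In regime (3), at the calibrated concentration and for a given partition, it does not even reduce the constant. With a secret partition and many blocks, the Dirichlet weights have no first-order privacy cost.

Some questions remain. Outside Theorem 3.1 and Proposition 3.1 we determine only the order of $s^\star$. For bounded $S$, the two sides of Theorem 4.1 differ. The asymptotic constants are not certificates at a fixed $\delta$, for which Proposition 2.1 should be used. Finally, our lower bounds are worst-case over generators, and we do not study how $S$ affects optimization error.

## References

Abadi, M. et al. (2016). Deep learning with differential privacy. *CCS*.

Alghamdi, W. et al. (2022). The saddle-point accountant for differential privacy. arXiv:2208.09595.

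Annamalai, M. S. M. S. (2024). It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. *AISec*.

Birrell, J., Ebrahimi, R., Behnia, R. and Pacheco, J. (2024). Differentially private stochastic gradient descent with fixed-size minibatches. arXiv:2408.10456.

Choquette-Choo, C. et al. (2023). Privacy amplification for matrix mechanisms. arXiv:2310.15526.

Choquette-Choo, C. et al. (2024). Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266.

Chua, L. et al. (2024). How private are DP-SGD implementations? arXiv:2403.17673.

Dong, A., Chen, W.-N. and Özgür, A. (2025). Leveraging randomness in model and data partitioning for privacy amplification. *ICML*.

Dong, J., Roth, A. and Su, W. (2022). Gaussian differential privacy. *JRSS B*.

Erlingsson, Ú. et al. (2019). Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*.

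Feldman, V. and Shenfeld, M. (2025). Privacy amplification by random allocation. arXiv preprint.

Fuk, D. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*

Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.

Koskela, A., Jälkö, J. and Honkela, A. (2020). Computing tight differential privacy guarantees using FFT. arXiv:1906.03049.

Lebeda, C., Regehr, M., Kamath, G. and Steinke, T. (2024). Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. *Theory Probab. Appl.*

Räisä, O., Jälkö, J. and Honkela, A. (2024). Subsampling is not magic. arXiv:2402.03990.

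Sohn, J. and Ročková, V. (2026). Private generative bootstrap via blocking. arXiv:2608.02480.

Wang, Z., Cheng, G. and Awan, J. (2025). Differentially private bootstrap: new privacy analysis and inference strategies. arXiv:2210.06140.

Zhu, Y., Dong, J. and Wang, Y.-X. (2022). Optimal accounting of differential privacy via characteristic function. arXiv:2106.08567.

# Supplementary Material

## S1 Comparison with the Guarantee of SR

**Theorem 2.1(i) implies their theorem for fixed $\epsilon$ and $\delta\le1/e$.** Under (1), $V\asymp N$, so the first two conditions of (2) give $s\gtrsim s_1$. Also $s_2\le S=o(s)$. Finally,
$$H=\log(Nq^2)+2\log(1/q)+L\lesssim\log s+\Lambda,$$
and $\Lambda\gtrsim1$. Thus $s_3\lesssim S$ if $\log s\le\Lambda$, and $s_3\lesssim\log^{3/2}s$ otherwise. In both cases $s_3=o(s)$.

**Their conditions do not suffice uniformly in $\delta$.** Fix $S,\gamma,\epsilon$, and take $q=1/L$, $N=\lceil L^{3/2}\rceil$ and $s=L^{1/3}$. Then (1) and (2) hold, but Theorem 2.1(ii) gives $s^\star\gtrsim\sqrt L/\log L\gg s$.

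**Their accountant is polynomially loose without blocking.** Its certificate is below one only if some per-query Rényi divergence of order at least two is below $\epsilon$. This forces $\mathbb Ee^\ell\le e^\epsilon$. Restricting to $\{W\ge S/2,B=1,Z\ge0\}$ and using Lemma S1 gives
$$\mathbb Ee^\ell\gtrsim q^2\exp\{S^2/(8s^2)-O(S)\}.$$
Hence $s\gtrsim\sqrt n$ when $S=n$, $q\ge1/n$ and $\epsilon$ is fixed.

## S2 Proofs

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail.

### S2.1 Proof of Proposition 2.1

Let $P$ and $Q$ be the laws of $(W,Y)$ and $(W,-Y)$. Then $\ell=\log(dP/dQ)$ and
$$\delta_s=\sup_{0\le f\le1}(P^Nf-e^\epsilon Q^Nf).$$

**Upper bound.** Condition on the past, on $\mathbf u_j$, and on the inclusion indicators of the unchanged records. After centering and scaling, the query has law $(1-q)\mathrm N(0,\mathbf I)+q\mathrm N(\mu,\mathbf I)$. Here $\mu$ depends on the dataset and $\|\mu\|\le a$.

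If a test has mean $\bar\Phi(z)$ under $\mathrm N(0,\mathbf I)$, the Neyman–Pearson lemma places its mean under $\mathrm N(\mu,\mathbf I)$ in $[\bar\Phi(z+a),\bar\Phi(z-a)]$. Given $W$, the test $\mathbf 1\{Y>z\}$ attains the upper endpoint for the shifted component of $P$ and the lower endpoint for that of $Q$.

Hence $(P,Q)$ dominates each query: for every $\alpha\ge0$, the divergence $\sup_f(Pf-\alpha Qf)$ bounds that of the query. Domination is preserved under adaptive composition (Zhu et al., 2022, Theorem 10).

**Lower bound.** Use the Huber loss with derivative $C\max\{-1,\min(\theta-x,1)\}$. Let the target record be $\mp1$, in block 1, and let all other records be zero.

Take $G_\phi(\mathbf u)=\sum_{k=1}^{I}c_k\,\omega(\alpha_k^\top\mathbf u+\beta_k)$, where $\omega$ is smooth, vanishes outside $(0,1)$, and equals one on $[1/I,1-1/I]$. Initialize $c_k=0$ and $\alpha_k^\top\mathbf u+\beta_k=Iu_1-k+1$.

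As $I\to\infty$, with probability tending to one, the $N$ draws hit the plateaus of distinct units. On this event, induction shows that every query is made at $G_\phi=0$ and that the hidden parameters never move. The coefficient of the unit hit by query $j$ ends as a known multiple of $\mathcal Y_j$.

The final generator thus reveals the unordered pairs $(u_{j,1},\mathcal Y_j)$, with first coordinates accurate to $1/I$. Rescaled and randomly ordered, they converge weakly to $P^N$ or $Q^N$. The supremum defining $\delta_s$ can be restricted to continuous $f$, which proves the claim. ∎

### S2.2 Common Notation and Lemmas

Replacing $a=W/s$ by any function $0\le a'(W)\le a$ is post-processing, through
$$Y\mapsto(a'/a)Y+\{1-(a'/a)^2\}^{1/2}Z'$$
with fresh standard normal $Z'$. So $\delta_s$ is nonincreasing in $s$, and lower bounds on $\delta_s$ may be proved with a reduced $a$. Put
$$t=a|Y|,\qquad X=t-a^2/2,\qquad R_\pm=1-q+qe^{\pm t-a^2/2},\qquad \xi=|\ell|=\log(R_+/R_-).$$
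Dividing $R_\pm$ by $1-q+qe^{-a^2/2}$ turns them into $1-q_a+q_ae^{\pm t}$, where $qe^{-a^2/2}\le q_a\le q$. Jensen's inequality and $\log(1+x)\le x$ give
$$\max\{qe^{-a^2/2}t,\ \log R_+\}\le\xi\le q(t+e^t-1)\le2qte^t.\tag{S1}$$
In particular, $\xi\ge2\epsilon$ if $X\ge\Lambda':=\log\{1+(e^{2\epsilon}-1)/q\}$. Comparing power series gives
$$e^t-1-t\le(e^y-1)\,t^2/y^2\qquad(0\le t\le y).\tag{S2}$$

Below, $\eta\in(0,1]$, and $c_\eta,C_\eta$ are positive constants that may depend on $\eta$. In lower bounds, $\epsilon\le\bar\epsilon$.

**Lemma S1.** *The function $b$ is concave and increasing, and $b(x)\asymp\min\{S,x\}$. The variable $\Gamma=b^{-1}(W)$ satisfies*
$$c_\eta e^{-(1+\eta)x}\le\mathbb P(\Gamma>x)\le C_\eta e^{-(1-\eta)x}\qquad(x\ge0).$$
*Consequently, $\mathbb Ee^{cW}\lesssim1$ and $\mathbb P(W>c_0M)\le e^{-3H}$ for some constants $c,c_0>0$.*

*Proof.* Put $\beta=(S-1)\gamma\asymp S$. The claims about $b$ follow from its formula. By a change of variables, $\Gamma$ has density proportional to
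$$\{\beta(1-e^{-x/\beta})\}^{\gamma-1}e^{-x}\asymp\min\{x,\beta\}^{\gamma-1}e^{-x}.$$
The integral of this function is of order one. For $x\ge1$, the factor before $e^{-x}$ lies between constant multiples of $x^{-1}$ and $x^{\overline\gamma}$. This gives the tail bounds. The last claims follow from $W\lesssim\min\{S,\Gamma\}$. ∎

The next lemma combines a reduction to randomized response (Kairouz et al., 2015) with truncation (Fuk and Nagaev, 1971).

**Lemma S2.**

(a) *If $\lambda>0$ and the event $\mathcal G$ depends only on $(W,|Y|)$, then*
$$\delta_s\le N\mathbb P(\mathcal G^c)+e^{-\lambda\epsilon}\Big(1+\tfrac{\lambda(\lambda+1)}2\,\mathbb E[\xi^2e^{\lambda\xi};\mathcal G]\Big)^N.$$

(b) *For $1\le k\le N$,*
$$\delta_s\ge(1-e^{-\epsilon})\,2^{-k-1}\,\mathbb P(\xi_j\ge2\epsilon/k\text{ for at least }k\text{ indices }j).$$

(c) *There is $c_\eta>0$ with the following property. If $h\ge1/c_\eta$, $\tau=c_\eta\epsilon/h$ and $N\mathbb E(\xi\wedge\tau)^2\ge(1+\eta)\epsilon^2/(2h)$, then $\delta_s\ge c_\eta\epsilon e^{-h}$.*

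*Proof.* The pair $(W,|Y|)$ has the same law under $P$ and $Q$. Given this pair, $\ell=\pm\xi$ with odds $e^\xi:1$ under $P$. Thus
$$\mathbb E[e^{\lambda\ell}\mid W,|Y|]=1+\frac{2\sinh(\lambda\xi/2)\sinh((\lambda+1)\xi/2)}{\cosh(\xi/2)}\le1+\tfrac{\lambda(\lambda+1)}2\xi^2e^{\lambda\xi},$$
using $\sinh x\le x\cosh x$ and $\cosh(x+y)\le e^x\cosh y$. Since $\delta_s\le\mathbb P(\sum_j\ell_j>\epsilon)$, Chernoff's bound for $\sum_j\ell_j\mathbf 1_{\mathcal G_j}$ proves (a).

For (b), condition on all the $\xi_j$. The $k$ large terms are all positive with probability at least $2^{-k}$. Independently, the others have a nonnegative sum with probability at least $1/2$.

For (c), decrease $\tau$ until $\varsigma^2:=N\mathbb E(\xi\wedge\tau)^2$ equals $(1+\eta)\epsilon^2/(2h)$. Randomly flipping the sign of each $Y_j$ reduces its log odds to $\xi_j\wedge\tau$. The resulting privacy loss stochastically dominates $\Sigma=\sum_j\pm(\xi_j\wedge\tau)$ with independent fair signs.

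We use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For a sum $\Sigma$ of independent centered terms bounded by $\tau$, with variance $\varsigma^2$, it states that
$$\mathbb P(\Sigma>x)\ge\exp\{-(1+\eta/2)x^2/(2\varsigma^2)\}$$
once $x/\varsigma$ is large enough and $x\tau/\varsigma^2$ is small enough, depending only on $\eta$. Take $x=\epsilon\{(1+\eta)/(1+\eta/2)\}^{1/2}$. Then $x/\varsigma\ge\sqrt h$ and $x\tau/\varsigma^2\le2c_\eta$, so $\delta_s\ge(1-e^{\epsilon-x})e^{-h}$. ∎

**Lemma S3.** *We have $J(h,y)\asymp\min\{S,h\}\sqrt{h+y}/y$, and $J(\theta h,y/\theta')\le\theta^{3/2}\theta'J(h,y)$ for $\theta,\theta'\ge1$. Moreover:*

(a) *If $s\le J(h,\Lambda')$, then $\delta_s\ge c_\eta\epsilon\min\{1,Nqe^{-(1+\eta)h}\}$.*

(b) *If $s\ge J(h,y)$, then $\mathbb P(X>y)\le C_\eta(q+e^{-y})e^{-(1-\eta)h}$.*

*Proof.* The first claims follow from the order and concavity of $b$. For $a=b(x)/s$ and $z=\sqrt{2(h-x)}$, the inequality $az+a^2/2\ge y$ holds exactly when $s$ is at most the expression maximized in $J(h,y)$.

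For (a), take a maximizing $x$. The event $\{B=1,\Gamma\ge x,Z\ge z\}$ implies $X\ge\Lambda'$ and has probability at least $c_\eta qe^{-(1+\eta)h}$. Apply Lemma S2(b) with $k=1$.

For (b), put $y_1=y/a+a/2$. A change of measure gives $\bar\Phi(y_1)\le e^{-y}\bar\Phi(y_1-a)$. Hence
$$\mathbb P(X>y)\le2\mathbb P(Y>y_1)\le2(q+e^{-y})\,\mathbb P(aZ+a^2/2>y).$$
The last event forces $\Gamma+Z^2/2>h$, which has probability at most $C_\eta e^{-(1-\eta)h}$. ∎

### S2.3 Proof of Theorem 2.1

**Sufficiency.** Let $s\ge A(s_1+s_2+s_3)$ for a large constant $A$. Implied constants do not depend on $A$. On $\{W\le c_0M\}$, the terms $s_3,s_2,s_1$ give, respectively,
$$a^2\lesssim\frac{\Lambda^2}{A^2H},\qquad a^2\lesssim\frac{W+D}{A^2},\qquad \Big(\frac{Lqa}\epsilon\Big)^2\le\frac{W^2L}{A^2V}\lesssim\frac{W+L/N}{A^2}.\tag{S3}$$
The last step uses $V\ge\min\{ML,NM^2\}$. Since $D\le2\Lambda$, the first two bounds yield
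$$A^2a^2\lesssim\min\{\Lambda^2/H,H+\Lambda\}\le2\Lambda.$$
As $t\le a^2+a|Z|$, the event $t>\Lambda$ then forces $|Z|\gtrsim A\sqrt H$. So $\mathcal G=\{W\le c_0M,\ t\le\Lambda\}$ satisfies $N\mathbb P(\mathcal G^c)\le2Ne^{-3H}\le2\delta^3$.

Take $\lambda=3L/\epsilon$. On $\mathcal G$, (S1) and (S2) give $\xi\le2qt+\epsilon t^2/\Lambda^2$. Also $Y^2\lesssim W+Z^2+D$. By (S3),
$$\lambda\xi+t\lesssim(W+Z^2+D+L/N)/A.$$
Using $\xi\le2qte^t$ and Lemma S1, for large $A$ we obtain
$$\mathbb E[\xi^2e^{\lambda\xi};\mathcal G]\lesssim q^2s^{-2}e^{D/2+L/(2N)}.$$

Now $\lambda(\lambda+1)q^2\le9\rho L/N$, and $\rho s^{-2}e^{D/2}\lesssim A^{-2}$. For $D=0$, the latter follows from $s^2\ge A^2\rho$. For $D>0$, use $\rho=e^{-D}$ and $s^{-2}\le(1+D)/A^2$.

The bracket in Lemma S2(a) is therefore at most $1+(L/N)e^{L/(2N)}\le e^{L/N}$. Hence $\delta_s\le2\delta^3+\delta^2\le\delta$.

**Necessity.** Here $\Lambda'\asymp\Lambda$ and $\max\{L,H/2\}\le H_q\le H$. For small $\delta_0$, any bound $\delta_s\gtrsim\epsilon\sqrt\delta$ rules out privacy. By Lemma S2(c) with $\eta=1$ and $h=L/2$, privacy therefore requires
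$$N\mathbb E(\xi\wedge\tau)^2<2\epsilon^2/L\tag{S4}$$
for a certain $\tau\asymp\epsilon/L$, also after any reduction of $a$.

*Step 1: the term $s_3$.* Lemma S3(a), with $h=H_q/4$ and $\eta=1$, gives
$$s^\star\gtrsim M\sqrt{H+\Lambda}/\Lambda\ge s_3.\tag{S5}$$

*Step 2: the term $s_2$.* Put $a_0^2=A(M+D)$ for a large constant $A$. If $\Lambda\le3a_0^2$ or $\Lambda\le\sqrt L$, then (S5) already gives $s^\star\gtrsim s_2$.

Otherwise $qe^{3a_0^2/2}\le2\epsilon e^{-\Lambda/2}\le\tau\le1$. Suppose $s\le b(M)/a_0$, and cap $a$ at $a_0$. The event $\{\Gamma\ge M,Z\ge2a_0\}$ has probability $\gtrsim e^{-2M-5a_0^2/2}$. On it, $X\ge3a_0^2/2$, so $\xi\wedge\tau\ge qe^{3a_0^2/2}/4$ by (S1). Therefore
$$N\mathbb E(\xi\wedge\tau)^2\gtrsim(\epsilon^2/L)\,e^{a_0^2/2-2M-D}.$$
This contradicts (S4) for large $A$. Thus $s^\star\ge b(M)/a_0\asymp s_2$.

*Step 3: several large weights.* Let $m=\min\{S,L\}$ and $k=\lceil c\min\{N,L/m\}\rceil$, with $c$ small. We claim that
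$$s^\star\gtrsim qm\sqrt{kL}/\epsilon.\tag{S6}$$
Put $a_0=10\epsilon/(q\sqrt{kL})$. If $a_0>1$, then $qk<10\epsilon$. Hence $q^2k/\epsilon^2\le10q/\epsilon\le10/\Lambda^2$, and (S5) implies (S6).

If $a_0\le1$, suppose $s\le b(L/(16k))/a_0\asymp m/a_0$, or, if this threshold is larger, any $s$ below a small multiple of $m/a_0$; note that $b(L/(16k))\gtrsim m$ because $k\le2L/m$. Cap $a$ at $a_0$. Consider the event that $\Gamma_j\ge L/(16k)$ and $Z_j\ge\sqrt{L/(8k)}$ for all $j\le k$. It has probability at least $e^{-O(k)-L/4}$, and on it these $\xi_j$ are at least $2\epsilon/k$ by (S1). For small $c$, Lemma S2(b) gives $\delta_s\gtrsim\epsilon\sqrt\delta$. This proves (S6).

*Step 4: typical weights.* We show that $s^\star\gtrsim q\sqrt{NL}/\epsilon\asymp\sqrt\rho$. If $N\le AL$ for a large constant $A$, this follows from (S6).

Otherwise cap $a$ at $a_0=\min\{1,b(1)/s\}$. On $\{\Gamma\ge1,Z\ge1\}$ we have $\xi\ge qa_0/2$. So (S4) gives $N\min\{q^2a_0^2,\tau^2\}\lesssim\epsilon^2/L$. For large $A$, this forces $\rho a_0^2\lesssim1$. Thus either $s\gtrsim\sqrt\rho$ or $\rho\lesssim1$. In the latter case $\sqrt\rho\lesssim e^{-D/2}\le s_2$, and Step 2 applies.

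Finally, $V\asymp N+m\min\{Nm,L\}$. Indeed, $M\asymp m$ if $\log N\le L$, and $ML\lesssim N$ otherwise. Steps 3 and 4 therefore give $s^\star\gtrsim s_1$. ∎

### S2.4 Proof of Theorem 3.1 and Corollary 3.1

**Preliminaries.** Put $s_0=\max\{s_{\rm bulk},s_{\rm jump}\}$ and
$$\psi=\frac{\epsilon^2}{2NL}=\frac{4q^2}{s_\circ^2},\qquad F(s)=4q^2\,\mathbb E\sinh\big(\min\{W^2/s^2,2\Lambda/3\}\big).$$
Then $F(s_0)\le\psi$, with equality if $s_0=s_{\rm bulk}$. Since $1\lesssim\Lambda\le L+O(1)$, we have $s_{\rm jump}\asymp s_3$. Hence, for $s\asymp s_0$,
$$a\lesssim\Lambda/\sqrt H\quad\text{on }\{W\le c_0M\}.\tag{S7}$$

If $s^2\gg M$, the argument of $\sinh$ is at most $W\min\{S/s^2,\sqrt\Lambda/s\}=o(W)$. Uniform integrability then gives $F(s)\sim4q^2v/s^2$. Consequently,
$$s_0\sim\max\{\sqrt v\,s_\circ,s_{\rm jump}\}\quad\text{whenever this maximum is }\gg\sqrt M.\tag{S8}$$
This derives the corollary from the theorem.

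By passing to subsequences, it suffices to treat three cases:

- **(I)** $\Lambda\ge L^{1/4}$.
- **(II)** $\Lambda<L^{1/4}$ and $q\to0$.
- **(III)** $q$ is bounded away from zero.

In (II) and (III), relation (S8) applies and the bound in (S7) is $o(1)$. Either hypothesis of the theorem then gives
$$Lq\sqrt M=o(s_0).\tag{S9}$$
In (III) we also have $M\sqrt H=o(s_0)$. This follows from (S9) if $\log N\le L$, and from $M\sqrt H\lesssim\log^{3/2}N$ otherwise. So $s_0\sim\sqrt v\,s_\circ$ in (III).

Let $\zeta=R_+-R_-=2qe^{-a^2/2}\sinh t$, and let $\mathbb E_0$ denote expectation with $Y$ replaced by $Z$. Then $\mathbb E_0[\zeta^2\mid W]=4q^2\sinh(a^2)$. The density of $|Y|$ relative to $|Z|$ is $(R_++R_-)/2$. On any event where $R_\pm\to1$ uniformly, we may thus replace $\xi$ by $\zeta$ and $\mathbb E$ by $\mathbb E_0$, at the cost of factors $1+o(1)$.

**Upper bound.** Fix $\eta<1/4$. Take $s=(1+4\eta)^{3/2}s_0/(1-\eta)$ and $\Lambda_1=(1-\eta)\Lambda$. Lemma S3(b), with $h=(1+4\eta)H_q$, yields
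$$N\mathbb P(X>\Lambda_1)\lesssim Nq\,e^{\eta H_q-(1-\eta)h}=\delta e^{-(2\eta-4\eta^2)H_q}=o(\delta).\tag{S10}$$
Let $\mathcal G=\{W\le c_0M,X\le\Lambda_1\}$ in (I) and (II), and $\mathcal G=\{W\le c_0M,|Y|\le4\sqrt H\}$ in (III). In every case, $N\mathbb P(\mathcal G^c)=o(\delta)$ and $R_\pm\to1$ uniformly on $\mathcal G$. With $\lambda=2L/\epsilon$, it suffices to prove
$$\mathbb E_0[\zeta^2e^{\lambda\xi};\mathcal G]\le(1-\eta+o(1))\,\psi.\tag{S11}$$
Indeed, Lemma S2(a) then gives $\delta_s\le o(\delta)+e^{-(1+\eta-o(1))L}=o(\delta)$.

In (I), $\lambda\xi\lesssim Le^{-\eta\Lambda}\to0$ on $\mathcal G$. Where $a^2\le2\Lambda_1/3$, we have $a^2\le(1-\eta)\min\{W^2/s_0^2,2\Lambda/3\}$. By convexity of $\sinh$, this region contributes at most $(1-\eta)F(s_0)$ to $\mathbb E_0\zeta^2$.

Elsewhere, $y_1=\Lambda_1/a+a/2\le2a$. The function $e^{2ay}\varphi(y)$ increases up to $y=2a$, so
$$\mathbb E_0[\zeta^2;X\le\Lambda_1\mid W]\le2q^2e^{2\Lambda_1}y_1\varphi(y_1)\le2(1+y_1^2)\bar\Phi(y_1)\lesssim L\,\mathbb P(X>\Lambda_1\mid W).$$
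Here we used Mills' inequality and (S7). By (S10), the contribution is $O(L\delta/N)=o(\psi)$. This proves (S11) in (I).

In (II), $t\le\Lambda_1+1$ on $\mathcal G$. So (S2) and (S7) give $q(e^t-1-t)=o(Y^2/L)$. In (III), $t=o(1)$ and $\xi\le3qt$. In both cases, (S9) gives $\lambda qt=o(\sqrt W|Y|)$. Hence $\lambda\xi+t=o(1+W+Y^2)$ uniformly on $\mathcal G$. The left side of (S11) is then at most
$$4q^2s^{-2}\,\mathbb E\big[W^2Z^2e^{o(1+W+Z^2)}\big]=(1+o(1))\,4q^2v/s^2,$$
and (S11) follows from (S8).

**Lower bound.** In (I) and (II), $\Lambda'=\Lambda+O(1)\sim\Lambda$. Lemma S3(a), with $h=(1-\eta)H_q$ and arbitrarily small $\eta$, gives $s^\star\ge(1-o(1))s_{\rm jump}$. We may therefore assume that $s_0=s_{\rm bulk}$ in (I), and that $s_0\sim\sqrt v\,s_\circ$ in (II) and (III).

Take $s=(1-\eta)^2s_0$ and suppose $\delta_s\le\delta$. We will find, possibly after reducing $a$, an event $\mathcal G'$ such that
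$$\xi=o(1/L)\text{ uniformly on }\mathcal G',\qquad \mathbb E[\xi^2;\mathcal G']\ge(1-\eta)^{-3/2}\psi.\tag{S12}$$
Lemma S2(c), with $h=(1-\eta)L$ and $\eta/2$ in place of $\eta$, then gives the contradiction $\delta_s\gtrsim\delta^{1-\eta}$.

In (II) and (III), take $\mathcal G'=\{W\le A,|Y|\le A\}$ with $A$ large. On this event $\xi\sim2qW|Y|/s$, so (S12) follows from (S9) and uniform integrability.

In (I), put $a_0^2=2\Lambda'/3$ and $\mathcal A=\{W\ge a_0s\}$. Apply Lemma S2(b) with $k=1$ and $a=a_0\mathbf 1_{\mathcal A}$. This gives $N\mathbb P(\mathcal A)\bar\Phi(2a_0)\lesssim\delta$. Since $\bar\Phi(2a_0)\gtrsim q^2e^{2\Lambda/3}/\sqrt L$, the event $\mathcal A$ contributes only $o(\psi)$ to $F(s_0)=\psi$.

Now use $a=(1-\eta)(W/s)\mathbf 1_{\mathcal A^c}$. By convexity,
$$\mathbb E_0\zeta^2\ge(1-o(1))(1-\eta)^{-2}\psi.$$
On $\mathcal G'=\{|Y|\le2a+\Lambda^{1/4}\}$, eventually
$$X\le(1-\eta)^2\Lambda'+O(\Lambda^{3/4})\le(1-\eta)\Lambda.$$
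Thus $R_\pm\to1$ and $\xi=o(1/L)$ there.

It remains to check that $\mathcal G'$ carries almost all of $\mathbb E_0\zeta^2$. For $y>0$, we have $\sinh^2(ay)\le\min\{1,a^2y^2\}e^{2ay}$, while $\mathbb E\sinh^2(aZ)\gtrsim\min\{1,a^2\}e^{2a^2}$ for fixed $a$. The probability density on $y>0$ proportional to $\sinh^2(ay)\varphi(y)$ is therefore $\lesssim\{1+(y-2a)^2\}\varphi(y-2a)$, uniformly in $a>0$. Its mass beyond $2a+\Lambda^{1/4}$ is $o(1)$, which proves (S12). Let $\eta\downarrow0$. ∎

### S2.5 Proof of Proposition 3.1

Given $\mathbf W=(W_1,\dots,W_N)$, the total privacy loss is distributed as $\mu Z+\mu^2/2$, where $\mu=2\|\mathbf W\|/s$. Put $\Theta=(\gamma/L)(\|\mathbf W\|^2-Nv)_+^{1/2}$. We claim that, for fixed $x>0$,
$$\mathbb P(\Theta>x)=e^{-(x+o(1))L}.$$

Let $w=xL/\gamma$. Since $S\gg L$, Lemma S1 gives $\mathbb P(W>w)=e^{-(x+o(1))L}$. For the lower bound, require $W_1>(1+\eta)w$. The remaining squares sum to $Nv+o_{\mathbb P}(L^2)$ by Chebyshev's inequality.

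For the upper bound, discard $\{\max_jW_j>w\}$ by a union bound. With $\theta=(1-\eta)\gamma/w$,
$$\mathbb Ee^{\theta W^2\mathbf 1\{W\le w\}}\le1+\theta v+\theta^2\,\mathbb E\big[W^4e^{(1-\eta)\gamma W}\big].$$
The last expectation is bounded, because $\gamma W\le S\Gamma/(S-1)$. Since $N\theta^2=O(1)$, Chernoff's bound proves the claim.

The independent variable $Z_+^2/(2L)$ has the same logarithmic tails. Hence $\Theta+Z_+^2/(2L)\le1+\eta$ except with probability $o(\delta)$. In contrast, for fixed $x\in(0,1)$, the event
$$\{\Theta\ge(1-\eta)x,\ Z_+^2/(2L)\ge(1-\eta)(1-x)\}$$
has probability $\gg\delta$.

Let $\hat s\asymp L^{3/2}$ be the claimed value of $s^\star$, and take $s\asymp\hat s$. On the first event, the loss is at most $(1+\eta)^{3/2}\epsilon\hat s/s+o(1)$. On the second, with $x$ near the maximizer along a convergent subsequence, it is at least $(1-\eta)^2\epsilon\hat s/s$. Thus $s^\star\sim\hat s$.

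Finally, $(1-x)(c+x^2)\le c$ for all $x\in[0,1]$ exactly when $c\ge1/4$. Apply this with $c=Nv\gamma^2/L^2$, $\gamma=1$ and $v\to2$. ∎

### S2.6 Proof of Theorem 4.1

Averaging over $\pi$ gives $s^\star_{\rm sec}\le s^\star\sim\sqrt v\,s_\circ$. This covers the first entry of the minimum in $\tilde v$. For the second, fix $\eta\in(0,1)$ and an integer $r_0\ge2$, and put
$$r=\min\{S,r_0\},\qquad \theta=\epsilon\sqrt{2/\gamma},\qquad \nu_1=1+\frac{(S/r)\cosh^2(\theta/2)-1}{S\gamma+1}.$$
We prove privacy at $s^2=(1+\eta)\nu_1s_\circ^2$. If $S\le r_0$, then $\nu_1=1+\sinh^2(\theta/2)/(S\gamma+1)$. Otherwise $\nu_1\le1+O(1/r_0)$. Letting $\eta\downarrow0$ and $r_0\to\infty$ will therefore give the upper bound. All estimates below may depend on $r_0$, but are uniform over losses, generators and datasets.

**Step 1: reduction to $r$ records.** Call the differing record $0$. Choose $r-1$ other blocks uniformly, and one record uniformly from each. Let $\mathcal I$ consist of these records and record $0$. Reveal $\mathcal I$, together with the blocks and inclusion indicators of all other records. This information has the same law under both datasets, so it suffices to prove privacy conditionally on it.

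Every assignment of $\mathcal I$ to the $r$ vacancies has the same prior probability and the same chance of producing $\mathcal I$. Hence the assignment, still denoted $\pi$, is conditionally uniform over $r!$ bijections. Label the blocks with vacancies $1,\dots,r$.

In a given query write $W_k=Su_k$. After subtracting the known contributions and scaling, the query is
$$y=\mu+\mathrm N(0,\mathbf I),\qquad \mu=s^{-1}\sum_{i\in\mathcal I}B_iW_{\pi(i)}g_i,\qquad\|g_i\|\le1.$$
The normalized gradients $g_i$ are determined by $\mathbf u$ and the past transcript. The neighboring dataset replaces $g_0$ by $g_0'$. Let $P_\pi,Q_\pi$ be the two densities of the transcript $(\mathbf u_j,y_j)_{j\le N}$ relative to pure noise, where $\mu=0$. Each is a product of one-query ratios
$$R=\mathbb E_B\exp\{\langle\mu,y\rangle-\|\mu\|^2/2\}.$$

**Step 2: a tail bound.** Index the $2\,r!$ hypotheses by $\alpha$, and fix coefficients $|c_\alpha|\le1$. For each query, put
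$$U=\sum_\alpha c_\alpha\log R_\alpha,\qquad d=\sum_\alpha c_\alpha\mathbb E_B\mu_\alpha.$$
Suppose that $\mathbb E\|d\|^2\le4q^2\nu/s^2$ given any past, where $\nu\asymp1$. We claim that under every $P_\pi$,
$$\mathbb P\Big(\sum_jU_j>\epsilon\sqrt{\nu/\nu_1}\Big)=o(\delta).\tag{S13}$$

Work conditionally on the past. Let $\bar W=\sum_{k\le r}W_k$, and let $\chi$ be the norm of the projection of $y$ onto the span of the $r+1$ gradients. Redefine $a=\bar W/s$ and $t=a(\chi+a)$, so that $\|\mu\|\le a$. On $\{\bar W\le rc_0M\}$, condition (3) gives, uniformly,
$$a=o(\Lambda/\sqrt H),\qquad a^2=o(\bar W),\qquad (Lqa)^2=o(\bar W).\tag{S14}$$

Take $\mathcal G=\{\bar W\le rc_0M,\ \chi\le A\sqrt H\}$ with $A$ a large constant. Its complement has probability $O(e^{-3H})$ under every hypothesis and under pure noise.

On $\mathcal G$ we have $t=o(\Lambda)$, so $q(e^t-1)\le\epsilon t/\Lambda=o(1)$. Since $\mu\ne0$ with probability at most $rq$, Taylor's theorem gives
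$$|R-1|\le rq(e^t-1)=o(1),\qquad |\log R-\langle\mathbb E_B\mu,y\rangle|\lesssim q(a^2+t^2)e^{2t}.$$
By (S2) and (S14), also on $\mathcal G$,
$$L|U|+t\lesssim Lqt+Lt^2/\Lambda^2+t=o(\bar W+\chi^2).$$

Under pure noise, with expectation $\mathbb E_0$, the variable $\bar W+\chi^2$ has a uniformly bounded exponential moment. Moreover, $s\to\infty$, and $sa$ and $st$ are bounded by polynomials in $(\bar W,\chi)$. The true ratio $R^0$ is $1+o(1)$ on $\mathcal G$. Therefore, for $\lambda\asymp L$,
$$\mathbb E[U^2e^{\lambda|U|};\mathcal G]\le\mathbb E_0\langle d,y\rangle^2+o(q^2/s^2)\le(\nu+o(1))\,4q^2/s^2.$$

For the mean, note that $R^0\log R=R-1+O(q^2t^2e^{2t})$ on $\mathcal G$. Also $\mathbb E_0[R-1;\mathcal G]=O(e^{-3H})$, since it is a difference of two probabilities of $\mathcal G^c$. Thus
$$|\mathbb E[U;\mathcal G]|\lesssim q^2/s^2+e^{-3H}\lesssim1/(NL).$$

Apply $e^x\le1+x+x^2e^{|x|}/2$ to $\lambda U\mathbf 1_{\mathcal G}$, with $\lambda=(2L/\epsilon)\sqrt{\nu_1/\nu}$, and iterate over the queries. The probability in (S13) is at most
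$$O(\delta^3)+\exp\{-2L+L/(1+\eta)+o(L)\}=o(\delta).$$

**Step 3: the target's block remains uncertain.** Suppose $\pi'$ is obtained from $\pi$ by swapping records $0$ and $i$, in blocks $k$ and $k'$. For $\log(P_\pi/P_{\pi'})$, we have $d=(q/s)(W_k-W_{k'})(g_0-g_i)$. Since
$$\mathbb E(W_k-W_{k'})^2=\frac{2S}{S\gamma+1}\le\frac2\gamma,$$
(S13) applies with $\nu=2/\gamma$. Outside an event of probability $o(\delta)$, all these finitely many log ratios are at most $\theta$.

Let $w_\pi=P_\pi/\sum_{\pi'}P_{\pi'}$ and $p_k=\sum_{\pi(0)=k}w_\pi$. Swapping is a bijection between $\{\pi(0)=k\}$ and $\{\pi(0)=k'\}$. Hence, outside the exceptional event, $w$ lies in the deterministic polytope
$$\mathcal W=\{\text{probability vectors }w:\ p_k\le e^\theta p_{k'}\text{ for all }k,k'\}.$$

For $w\in\mathcal W$, put $m=\min_kp_k$. Summing $(p_k-m)(me^\theta-p_k)\ge0$ gives Kantorovich's bound
$$\|p\|^2\le m(1+e^\theta)-rm^2e^\theta\le\cosh^2(\theta/2)/r.$$
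For each fixed $w\in\mathcal W$, the Dirichlet covariance formula then yields
$$\mathbb E\Big(\sum_kp_kW_k\Big)^2=1+\frac{S\|p\|^2-1}{S\gamma+1}\le\nu_1.\tag{S15}$$

**Step 4: the privacy loss.** By Jensen's inequality,
$$\log\frac{\sum_\pi P_\pi}{\sum_\pi Q_\pi}\le\sum_\pi w_\pi\log\frac{P_\pi}{Q_\pi}.$$
For a given transcript, the right side is linear in $w$. When $w\in\mathcal W$, it is at most its maximum over the vertices of $\mathcal W$, whose number is bounded in terms of $r_0$.

At a fixed vertex, $d=(q/s)(\sum_kp_kW_k)(g_0-g_0')$. By (S15), the bound (S13) applies with $\nu=\nu_1$. A union bound shows that the privacy loss exceeds $\epsilon$ with probability $o(\delta)$. This implies $(\epsilon,\delta)$-DP for small $\delta$. Larger noise is covered by conditioning on its independent excess.

**Step 5: the lower bound.** Whichever block holds the target, the network of Section S2.1 reveals $\sum_j\mathcal Y_j$ with probability arbitrarily close to one. After scaling, this sum has law $Z\pm\Delta$ under the two datasets, where
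$$\Delta=\frac1{s\sqrt N}\sum_{j=1}^NB_jW_j\ge0$$
and $(B_j,W_j)$ are independent copies of $(B,W)$.

Take $s=(1-\eta)s_\circ$ and $z=\sqrt{2(1-\eta)L}$. Condition (3) implies $Nq\to\infty$. By Chebyshev's inequality, $z\Delta\to c:=\epsilon/(2\sqrt{1-\eta})$ in probability. Consequently $\bar\Phi(z\mp\Delta)/\bar\Phi(z)\to e^{\pm c}$ in probability. Fatou's lemma for the first ratio and bounded convergence for the second give
$$\mathbb P(Z+\Delta>z)-e^\epsilon\,\mathbb P(Z-\Delta>z)\ge\big(e^c-e^{\epsilon-c}-o(1)\big)\bar\Phi(z)\gg\delta,$$
because $2c>\epsilon$ and $\bar\Phi(z)=\delta^{1-\eta+o(1)}$. Decreasing $s$ only increases the left side. Hence $s^\star_{\rm sec}\ge(1-\eta)s_\circ$ eventually. ∎
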